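# Optimal Rates for One-Step Expansion of Data-Dependent Gaussian Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Song, Han and Xie grow the subgraphs of a Gaussian graphical model one node at a time. For one fixed subgraph with $k$ nodes, they state the error rate $\sqrt{k\log k/n}$ for the new precision column. We show that their update is inconsistent when started from the $k$-node model, and we correct it. We then prove rates that hold simultaneously over subgraphs of $p$ variables, so that the subgraphs may depend on the data. We assume $n$ independent Gaussian samples and a precision matrix with bounded eigenvalues and condition number at most $\kappa\in[2,\infty]$. If $n\gtrsim s\log(ep/s)$, every $s$-sparse column of every subgraph is estimated at the Euclidean rate $\sqrt{s\log(ep/s)/n}$, and every entry shared by two such columns at the rate
$$\sqrt{\frac{\log p+s\log\min\{\kappa,ep/s\}}{n}}+\frac{s\log(ep/s)}{n}.$$
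These bounds use exhaustive search. A polynomial-time search attains them with $s$ multiplied by $O(\kappa^2)$. We also consider subgraphs grown from a single seed by accepting only nodes with sample multiple correlation at least $\tau$. For fixed $\kappa$ and $\tau$, and $n\gtrsim k+\log p$, their Euclidean rate is $\sqrt{(k+\log p)/n}$ without any sparsity. All three rates have matching minimax lower bounds, the last one for $\tau\le 1/128$ and subgraphs defined by population correlations.

**Index Terms**—Gaussian graphical model, subgraph expansion, uniform convergence, metric entropy, minimax rate

## 1 Introduction

A Gaussian graphical model describes conditional dependence through the nonzero entries of a precision matrix. In a traffic network or a gene network, the full model is often too large to read, and an analyst works with smaller, possibly overlapping subgraphs. These subgraphs are usually found from the same observations that are then used to estimate them.

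Song, Han and Xie [1] build such subgraphs by greedy expansion. Their additive penalized log-likelihood expansion (APLE) attaches a new node to a solved $k$-node model by solving one vector problem. Their main result [1, Theorem 2] states that the new column has Euclidean error
$$O_P\Big(\sqrt{(k+1)\log(k+1)/n}\Big).\tag{1}$$
It assumes bounded precision eigenvalues (A1), a condition on the fitted diagonal entry (A2), and consistency of the $k$-node solution (A3).

The bound (1) does not use sparsity, and it concerns a subgraph fixed before the data are seen. The best general result we know for data-dependent subsets is the uniform least squares bound $\sqrt{k\log(ep/k)/n}$ of Kuchibhotla et al. [2]. It charges a logarithm of the ambient dimension $p$ for every node of the subgraph.

In this paper, we determine when that charge is necessary. The main technique is a counting argument. A variable can be regressed on about $(p/s)^s$ sets of $s$ other variables, but we show that only $\kappa^{O(s)}$ of the resulting residuals are substantially different. This number does not depend on $p$. A second count shows that a greedy search can reach only few subgraphs.

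Our contributions are as follows. They all concern independent Gaussian samples, and the rates assume bounded precision eigenvalues.

1) We show that APLE is inconsistent when its input estimates the $k$-node precision matrix. We replace it by an exact one-step expansion that needs neither A2 nor A3.
2) We prove Euclidean and entrywise bounds for the approximately sparse columns of all subgraphs at once (Theorem 1). The sample size condition involves the degree $s$ in place of the size $k$. For bounded $\kappa$, the leading entrywise term is $\sqrt{(s+\log p)/n}$, where a union bound gives $\sqrt{s\log(ep/s)/n}$.
3) For greedy expansion from seeds of bounded size, with a fixed acceptance threshold and bounded $\kappa$, we prove the rate $\sqrt{(k+\log p)/n}$ once $n\gtrsim k+\log p$ (Theorem 2). This removes the multiplicative logarithm from both (1) and the bound of [2].
4) We prove matching minimax lower bounds, including the dependence on $\kappa$ (Theorem 3). The greedy lower bound requires a threshold of at most $1/128$.

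Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 develops the method and its upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

For one fixed set of variables, sparse estimation is well understood. The proof in [1] follows Rothman et al. [3]. Nodewise regression [4], [5] estimates an $s$-sparse column at the rate $\sqrt{s\log k/n}$ under eigenvalue conditions. The optimal regression rate $\sqrt{s\log(ek/s)/n}$ is attained in [6], [7], and its exact constant is known for isotropic designs [8]. For the entries of one sparse precision matrix, Ren et al. [9] obtain the optimal rate $\sqrt{\log p/n}+s\log p/n$. We claim no improvement on these results for a single fixed graph. Our problem differs because every subgraph has its own marginal precision matrix, and exponentially many of them must be estimated together.

The closest results come from post-selection inference [10]. Kuchibhotla et al. [2] prove the uniform bound quoted above and a uniform linear expansion with a quadratic remainder. Their assumptions are weaker than ours: they need only sparse eigenvalue conditions, and they allow non-Gaussian and dependent data. For fixed designs with restricted isometry constant $\delta$ bounded away from one, Bachoc, Blanchard and Neuvial [11] obtain the entrywise bound $\sqrt{\log p/n}+\delta\sqrt{s\log(ep/s)/n}$ over submodels of size $s$. This improves the order of the union bound only when $\delta\to0$. Our gain requires no near-orthogonality, but it uses the condition number of the whole covariance matrix.

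Our counting lemma is related to a result of Kelner et al. [12, Theorem 3.2]. They find $2^{O(s^2)}\kappa^{2s+1}p$ vectors such that every $s$-sparse linear form has correlation at least $3^{-s-1}$ with one of them. We need approximation of residuals to arbitrary accuracy, with entropy linear in $s$. We obtain it by adapting the fingerprint encoding of Kleitman and Winston [13].

The components of our estimator are known. The expansion is the Cholesky form of the likelihood [14], the complexity penalty follows [6], and the entrywise refit is double selection [15], [9]. The swap analysis follows ideas of Shalev-Shwartz, Srebro and Zhang [16]. The new parts are the two counting arguments and the simultaneous minimax rates that they yield.

## 3 Problem Setup

### 3.1 Preliminary: Marginal Precision Matrices

We observe $n$ independent samples of $x\sim N(0,\Sigma)$ on the node set $V=\{1,\dots,p\}$, where $p\ge2$ and $\Sigma\succ0$. Let $\widehat\Sigma$ be their second moment matrix. For $U\subseteq V$, let $\Omega^U=(\Sigma_{UU})^{-1}$, and let $\theta_j^U$ be its column indexed by $j\in U$. Vectors and matrices are padded with zeros outside their index sets. A hat means that $\Sigma$ is replaced by $\widehat\Sigma$.

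Write $\langle u,v\rangle=u^T\Sigma v$, with norm $\|\cdot\|_\Sigma$. Let $P_F$ be the orthogonal projection, in this inner product, onto the vectors supported on $F$. Every $v$ supported on $U$ satisfies $\langle\theta_j^U,v\rangle=v_j$. Hence
$$\Omega^U_{ij}=\langle\theta_i^U,\theta_j^U\rangle,\qquad \theta_j^F=P_F\theta_j^U\quad(j\in F\subseteq U).\tag{2}$$
The relative loss from keeping only the nodes in $F$ is
$$d_j(F,U)=\frac{\|\theta_j^U-\theta_j^F\|_\Sigma}{\|\theta_j^U\|_\Sigma}=\sqrt{1-\Omega^F_{jj}/\Omega^U_{jj}}.\tag{3}$$
The unit vector $u_j^F=\theta_j^F/\|\theta_j^F\|_\Sigma$ represents the standardized residual of $x_j$ on the other variables in $F$. For $j\notin S$, the multiple correlation of $x_j$ with $x_S$ is
$$R(j,S)=\|P_Se_j\|_\Sigma/\|e_j\|_\Sigma=d_j(\{j\},S\cup\{j\}).$$

For $1\le m\le p$ and $a\ge 2$, put
$$\ell(m)=m\log(ep/m),\qquad h(m,a)=m\log\min\{a,ep/m\}.$$
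Both functions increase with $m$, and their ratios to $m$ do not increase. In particular, $\ell(|F\cup T|)\le\ell(|F|)+\ell(|T|)$. For $1\le a\le p/m$ we have $\log(ep/m)\le(1+\log a)\log(ep/(am))$, and therefore
$$\ell(am)\ge\tfrac12\sqrt a\,\ell(m).\tag{4}$$

### 3.2 Problem Definition

**Problem Definition.** *For each subgraph $S$ and each new node $j\notin S$, estimate the column $\theta_j^U$, where $U=S\cup\{j\}$. The error bounds must hold on one event, so that $S$ and $j$ may be chosen from the data.*

Marginalization creates many weak edges, so we use an approximate notion of sparsity. The *effective degree* $s_j(U)$ is the smallest integer $s\ge1$ for which some set $T$ satisfies
$$j\in T\subseteq U,\qquad |T|\le s,\qquad d_j(T,U)^2\le\ell(s)/n.\tag{5}$$
Taking $T$ to be the support of $\theta_j^U$ shows that $s_j(U)\le\|\theta_j^U\|_0\le|U|$.

We fix a confidence exponent $\alpha\ge1$. The positive constants $c$ and $C$ depend only on $\alpha$ and may change between occurrences.

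## 4 The Proposed Method

Section 4.1 corrects the expansion step. Section 4.2 analyzes it over all subgraphs. Section 4.3 gives a sharper bound for dense subgraphs that are built greedily.

### 4.1 Exact Penalized Log-Likelihood Expansion

APLE keeps the old precision block unchanged. It chooses the new off-diagonal vector $\theta$ and diagonal entry $t$ to minimize
$$2\widehat\Sigma_{jS}\theta+\widehat\Sigma_{jj}t-\log(t-\theta^TB\theta)+2\lambda_\theta\|\theta\|_1,\tag{6}$$
where $B$ is either the inverse of the $k$-node solution or $\widehat\Sigma_{SS}$ [1, Eqs. (4), (9)].

**Proposition 1.** *Fix $\Sigma$, $S$ and $j$. Suppose that $B\to\Sigma_{SS}$ in probability and $\lambda_\theta\to0$. Then the minimizing $\theta$ in (6) converges in probability to $(1-R(j,S)^2)\,\Omega^U_{Sj}$.*

**Proof.** The optimal $t$ is $\theta^TB\theta+1/\widehat\Sigma_{jj}$. Up to a constant, the remaining objective is $\widehat\Sigma_{jj}\theta^TB\theta+2\widehat\Sigma_{jS}\theta+2\lambda_\theta\|\theta\|_1$. Its minimizer satisfies $\|\widehat\Sigma_{jj}B\theta+\widehat\Sigma_{Sj}\|_\infty\le\lambda_\theta$, so it converges to $-\Sigma_{SS}^{-1}\Sigma_{Sj}/\Sigma_{jj}$. By block inversion, $\Omega^U_{Sj}$ equals this vector divided by $1-R(j,S)^2$. □

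Thus (1) fails for APLE whenever the new node is correlated with the subgraph. Assumption A2 does not exclude this case, since the fitted matrix is positive definite and $t$ converges. The argument in [1] treats $\Omega^S$ as the leading block of $\Omega^U$. One could instead read A3 as consistency for that block, but the distribution of $x_S$ does not determine it.

The correct relation is $\Omega^U=\Omega^S+\theta_j^U(\theta_j^U)^T/\Omega^U_{jj}$. We therefore expand a positive definite solution $M$ on $S$ by
$$M\longmapsto M+vv^T/v_j,\tag{7}$$
where $v$ is supported on $U$ and $v_j>0$. The determinant is multiplied by $v_j$, so the negative log-likelihood changes by exactly
$$v^T\widehat\Sigma v/v_j-\log v_j.$$
Among vectors supported on a set $F\ni j$, this is minimized by $\widehat\theta_j^F$, with value $1-\log\widehat\Omega^F_{jj}$. We choose $F$ by the penalized criterion
$$J(F)=-\log\widehat\Omega^F_{jj}+\lambda\,\ell(|F|)/n.$$
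A nonempty set $F$ is *admissible* if $\ell(|F|)\le c_0n$. The constants $\lambda$ and $c_0$ are fixed after Lemma 3 and depend only on $\alpha$.

**Algorithm 1. One-Step Expansion**

*Input:* $\widehat\Sigma$, a set $U$, and a node $j\in U$.

1. Form a list of candidates by one of two searches.
   - *Exhaustive search:* list every admissible $F$ with $j\in F\subseteq U$.
   - *Swap search:* for each admissible size $r\le|U|$, start from any such $F$ of size $r$. Exchange a node of $F\setminus\{j\}$ for a node of $U\setminus F$ as long as some exchange multiplies $\widehat\Omega^F_{jj}$ by more than $1+1/(rn)$. List the final set.
2. Let $F_j$ minimize $J$ over the list.
3. Output the column estimate $\check\theta_j^U=\widehat\theta_j^{F_j}$.
4. To estimate an individual entry, compute $F_i$ in the same way and output $\widetilde\Omega^U_{ij}=\widehat\Omega^{F_i\cup F_j}_{ij}$.

The algorithm needs no knowledge of the degrees or eigenvalues.

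### 4.2 Simultaneous Analysis of the Expansion

Let $\varphi_{\max}$ denote the largest eigenvalue. We use two assumptions.

- B1: $\varphi_{\max}(\Sigma^{-1})\le\eta$.
- B2: $\varphi_{\max}(\Sigma)\le\kappa/\eta$, where $2\le\kappa\le\infty$.

B1 is A1 of [1] imposed on all subgraphs. B2 is vacuous when $\kappa=\infty$. The estimators are scale equivariant, so the proofs in Section 4 take $\eta=1$, that is, $I\preceq\Sigma\preceq\kappa I$. Define
$$\psi(m)=\sqrt{\frac{\log(ep)+h(m,\kappa)}{n}}+\frac{\ell(m)}n .$$

We begin with the counting lemma.

**Lemma 1.** *Assume B1 and B2 with $\kappa<\infty$. Fix $j$, an integer $m\ge1$, and $0<\delta\le1$. There is a family of at most $(2\kappa/\delta)^{4m}$ sets with the following property. Every $W\ni j$ with $|W|\le m$ contains a member $F\ni j$ of the family such that*
$$\|u_j^F-u_j^W\|_\Sigma\le\sqrt2\,\delta .$$

**Proof.** For $F\ni j$, let $g=\Sigma u_j^F$. Then $\|g\|_2^2\le\kappa$, and $g$ vanishes on $F\setminus\{j\}$. Let $G\supseteq F$ and $G'=G\setminus\{j\}$. By (3), $d_j(F,G)^2$ is the fraction of the residual variance that is removed by regressing on $x_{G'}$. It therefore equals $g_{G'}^T\Sigma_{G'G'}^{-1}g_{G'}$, and
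$$\kappa^{-1}\|g_{G\setminus F}\|_2^2\le d_j(F,G)^2\le\|g_{G\setminus F}\|_2^2.\tag{8}$$
Define the list $L(F)=\{l\notin F: g_l^2>\delta^2/(2m)\}$, in increasing order. It has at most $2m\kappa/\delta^2$ elements and does not depend on $W$.

Given $W$, start with $F=\{j\}$. While $d_j(F,W)>\delta$, replace $F$ by $F'=F\cup(W\cap L(F))$.

In each round, (8) gives $\|g_{W\setminus F}\|_2^2>\delta^2$. The coordinates outside $L(F)$ contribute at most $\delta^2/2$, so (8) also gives $d_j(F,F')^2\ge\delta^2/(2\kappa)$. By (3), the round multiplies $\Omega^F_{jj}$ by at least $\exp(\delta^2/(2\kappa))$. Since $\Omega^F_{jj}\in[1/\kappa,1]$, there are at most $2\kappa\log\kappa/\delta^2\le2\kappa^2/\delta^2$ rounds.

For each added node, record its round and its position in the list of that round. These records determine the final $F$, because the lists can be reconstructed in order. There are at most $m$ records, taken from a fixed grid of at most $4m\kappa^3/\delta^4$ pairs. The number of possible final sets is thus at most
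$$(4e\kappa^3/\delta^4)^m\le(2\kappa/\delta)^{4m}.$$
At termination, (2) and (3) give $\langle u_j^F,u_j^W\rangle=\sqrt{1-d_j(F,W)^2}\ge1-\delta^2$, which proves the claim. □

Next we compare sample and population quantities. Put
$$E_W=\Sigma_{WW}^{-1/2}\widehat\Sigma_{WW}\Sigma_{WW}^{-1/2}-I,\qquad \epsilon_W=\|E_W\|_{op},\qquad Z(u,v)=u^T(\widehat\Sigma-\Sigma)v.$$

**Lemma 2.** *Assume B1. Suppose that $\epsilon=\epsilon_G\le1/2$, $i\in G$, and $j\in F\subseteq G$. Then:*

*(a) $\|\widehat\theta_j^G-\theta_j^G\|_\Sigma\le2\epsilon\|\theta_j^G\|_\Sigma$ and $\|\widehat\Omega^G-\Omega^G\|_{op}\le2\eta\epsilon$.*

*(b) $|\widehat\Omega^G_{ij}-\Omega^G_{ij}|\le\eta\,(|Z(u_i^G,u_j^G)|+2\epsilon^2)$.*

*(c) Each of $d_j(F,G)$ and $\widehat d_j(F,G)$ is at most twice the other plus $3\epsilon$.*

**Proof.** With $E=E_G$, we have
$$\widehat\Omega^G-\Omega^G=\Sigma_{GG}^{-1/2}\big[(I+E)^{-1}-I\big]\Sigma_{GG}^{-1/2}.$$
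The bracket has norm at most $2\epsilon$, which gives (a). It also equals $-E+E^2(I+E)^{-1}$, which gives (b).

For (c), the sample and population norms on vectors supported on $G$ have ratio between $\sqrt{1-\epsilon}$ and $\sqrt{1+\epsilon}$. Also, $\widehat\Omega^G_{jj}/\Omega^G_{jj}$ lies between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$. The numerator in (3) is the distance from the column to the vectors supported on $F$. Using (a), we obtain
$$(1-\epsilon)(d_j-2\epsilon)\le\widehat d_j\le(1+\epsilon)(d_j+2\epsilon),$$
and (c) follows. □

We use two standard inequalities [17, Theorems 4.6.1 and 2.8.1, Lemma 2.7.7]. Let $\phi(t)=\sqrt{t/n}+t/n$. For fixed $W,u,v$ and $t>0$, each of
$$\epsilon_W\le C\phi(|W|+t),\qquad |Z(u,v)|\le C\|u\|_\Sigma\|v\|_\Sigma\,\phi(t)\tag{9}$$
holds with probability at least $1-2e^{-t}$, with an absolute constant $C$.

**Lemma 3.** *Assume B1 and B2. There is $A\ge1$, depending only on $\alpha$, such that the following holds with probability at least $1-(ep)^{-\alpha}$. For all $W$ with $\ell(|W|)\le n$ and all $i,j\in W$,*
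$$\epsilon_W^2\le A\,\ell(|W|)/n,\qquad |Z(u_i^W,u_j^W)|\le C\psi(|W|).$$

**Proof.** There are at most $e^{\ell(m)}$ sets of size at most $m$. Apply the first inequality in (9) with $t=(\alpha+4)\ell(|W|)$. A union bound proves the first claim with failure probability at most $2p(ep)^{-\alpha-3}$.

For the second claim, fix $i,j,m$ and write $h=h(m,\kappa)$. By Lemma 1 and the trivial count, for each integer $r\ge0$ the set $\{u_j^W:j\in W,\ |W|\le m\}$ contains a $2^{-r}$-net of log-cardinality at most
$$\min\{4m\log(3\kappa2^r),\ell(m)\}\le12(r+1)h.$$
For $\kappa=\infty$, the trivial count suffices. The same bound holds for $i$.

Let $u_r$ and $v_r$ be the nearest net points to $u=u_i^W$ and $v=u_j^W$, and put $u_{-1}=v_{-1}=0$. Then
$$Z(u,v)=\sum_{r\ge0}\big[Z(u_r-u_{r-1},v_r)+Z(u_{r-1},v_r-v_{r-1})\big].$$
At level $r$, the increments have norm at most $3\cdot2^{-r}$, and there are at most $e^{48(r+1)h}$ possible quadruples of net points. Apply the second inequality in (9) to all these terms with
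$$t_r=(r+1)\big(48h+(\alpha+6)\log(ep)\big).$$
The total failure probability over $r,i,j,m$ is at most $8p^3(ep)^{-\alpha-6}$. Outside this event,
$$|Z(u,v)|\le C\sum_{r\ge0}2^{-r}(r+1)\phi(t_0)\le C\psi(m).$$
The two failure probabilities sum to less than $(ep)^{-\alpha}$. □

We now set $\lambda=72A$ and $c_0=1/(200A)$. On the event of Lemma 3, every union $W$ of two admissible sets has $\epsilon_W\le1/10$.

**Lemma 4.** *Work on the event of Lemma 3. Let $j\in T\subseteq U$ with $|T|\le s\le|U|$. Put $m=\min\{|U|,\lceil2\kappa^2s\rceil\}$, and suppose that $\ell(m)\le c_0n$. The set $F$ of size $m$ listed by the swap search satisfies*
$$\widehat\Omega^T_{jj}\le(1+1/n)\widehat\Omega^F_{jj}.$$

**Proof.** We may assume that $\Delta=\widehat\Omega^T_{jj}-\widehat\Omega^F_{jj}>0$. Then $T\not\subseteq F$, so $m<|U|$ and $m\ge2\kappa^2s$. On $F\cup T$, the eigenvalues of $\widehat\Sigma$ lie between $\mu_-=0.9$ and $\mu_+=1.1\kappa$. Note that $m-s\ge(\mu_+/\mu_-)^2s$.

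Let $f(v)=v^T\widehat\Sigma v-2v_j$. Its minimum over vectors supported on $F$ is $-\widehat\Omega^F_{jj}$, attained at $v=\widehat\theta_j^F$. The vector $g=\widehat\Sigma v-e_j$ vanishes on $F$. With $w=\widehat\theta_j^T$,
$$-\Delta=f(w)-f(v)\ge2g^T(w-v)+\mu_-\|w-v\|_2^2\ge-\frac{\|g_{T\setminus F}\|_2^2}{\mu_-}+\mu_-\|v_{F\setminus T}\|_2^2.$$
Choose $a\in T\setminus F$ maximizing $|g_a|$, and $b\in F\setminus T$ minimizing $|v_b|$. Since $|T\setminus F|\le s$ and $|F\setminus T|\ge m-s$, we get
$$g_a^2\ge\mu_-\Delta/s+\mu_+^2v_b^2.$$
The vector $v'=v-v_be_b-(g_a/\mu_+)e_a$ therefore satisfies
$$f(v')-f(v)\le-g_a^2/\mu_++\mu_+v_b^2\le-\frac{\mu_-\Delta}{\mu_+s}\le-\frac\Delta m.$$
Exchanging $b$ for $a$ thus increases $\widehat\Omega^F_{jj}$ by at least $\Delta/m$. The stopping rule gives $\Delta\le\widehat\Omega^F_{jj}/n$. □

**Theorem 1.** *Assume B1 and B2. Given $U$ and an integer $s\le|U|$, put $m=s$ for the exhaustive search and $m=\min\{|U|,\lceil2\kappa^2s\rceil\}$ for the swap search. With probability at least $1-(ep)^{-\alpha}$, the following hold simultaneously for all $U\subseteq V$, all $i,j\in U$, and all such $s$ with $\ell(m)\le c_0n$.*

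*(a) If $s_j(U)\le s$, then $\|\check\theta_j^U-\theta_j^U\|_\Sigma^2\le C\,\Omega^U_{jj}\,\ell(m)/n$. In particular,*
$$\|\check\theta_j^U-\theta_j^U\|_2\le C\eta\sqrt{\frac{m\log(ep/m)}n}.$$

*(b) If $s_i(U)\le s$ and $s_j(U)\le s$, then*
$$|\widetilde\Omega^U_{ij}-\Omega^U_{ij}|\le C\eta\left(\sqrt{\frac{\log(ep)+m\log\min\{\kappa,ep/m\}}n}+\frac{m\log(ep/m)}n\right).$$

**Proof.** Work on the event of Lemma 3. The rest of the argument is deterministic. Let $T$ satisfy (5), and write $F=F_j$ and $G=F\cup T$. The exhaustive search lists $T$, and Lemma 4 applies to the swap search. In both cases,
$$J(F)\le-\log\widehat\Omega^T_{jj}+(\lambda+1)\ell(m)/n.$$
Adding $\log\widehat\Omega^G_{jj}$ to both sides and using (3) gives
$$\widehat d_j(F,G)^2+\frac{\lambda\ell(|F|)}n\le-\log\big(1-\widehat d_j(T,G)^2\big)+\frac{(\lambda+1)\ell(m)}n.\tag{10}$$
We have $d_j(T,G)^2\le d_j(T,U)^2\le\ell(m)/n\le1/200$ and $\epsilon_G\le1/10$. Lemma 2(c) gives $\widehat d_j(T,G)\le1/2$. Hence the first term on the right of (10) is at most
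$$2\widehat d_j(T,G)^2\le\frac{16\ell(m)}n+36\epsilon_G^2\le\frac{16\ell(m)+36A(\ell(|F|)+\ell(m))}n.$$
Since $\lambda=72A$, it follows that
$$\widehat d_j(F,G)^2+36A\,\ell(|F|)/n\le125A\,\ell(m)/n.$$
Thus $\ell(|F|)\le4\ell(m)$, and (4) gives $|F|\le64m$. Lemma 2(c) now gives $d_j(F,G)^2\le C\ell(m)/n$. By (3) and the inequality $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$,
$$d_j(F,U)^2\le d_j(F,G)^2+d_j(G,U)^2\le C\ell(m)/n,\tag{11}$$
where we used $d_j(G,U)\le d_j(T,U)$.

By Lemma 2(a),
$$\|\check\theta_j^U-\theta_j^U\|_\Sigma\le\big(2\epsilon_F+d_j(F,U)\big)\sqrt{\Omega^U_{jj}}.$$
Together with (11), $\Sigma\succeq I$ and $\Omega^U_{jj}\le1$, this proves (a).

For (b), let $W=F_i\cup F_j$. Then $|W|\le128m$ and $\epsilon_W\le1/10$. Lemmas 2(b) and 3 give
$$|\widehat\Omega^W_{ij}-\Omega^W_{ij}|\le C\psi(m).$$
By (2),
$$\Omega^U_{ij}-\Omega^W_{ij}=\langle\theta_i^U-\theta_i^W,\ \theta_j^U-\theta_j^W\rangle.$$
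Its absolute value is at most $d_i(F_i,U)\,d_j(F_j,U)$, which is at most $C\ell(m)/n$ by (11). □

To compare with (1), take one prescribed subgraph as the whole node set, so that $p=k+1$. Then $\ell(m)\le k+1$. If $k+1\le c_0n$, both searches have error at most $C\eta\sqrt{(k+1)/n}$ under A1 alone. For general $p$, part (a) with exhaustive search replaces the subgraph size in [2] by the effective degree, and it covers subgraphs with more than $n$ nodes.

Part (b) is the relevant bound for deciding which edges are present. For bounded $\kappa$ and $s=O(\log p)$, it is the rate that Ren et al. [9] obtain for a single graph. In this range, covering all subgraphs costs only a constant factor. For larger $s$, a term $\sqrt{s/n}$ appears, and Section 5 shows that it is necessary.

Repeated use of (7) does not compound the constants.

**Corollary 1.** *On the event of Theorem 1, let $j_1,\dots,j_K$ be any distinct nodes, and put $U_t=\{j_1,\dots,j_t\}$ and $U=U_K$. Let $m_t$ be the value of $m$ for $U_t$ and $s=s_{j_t}(U_t)$. Suppose that $\ell(m_t)\le cn$ for every $t$. The matrix $\check\Omega$ built by (7) from the columns $\check\theta_{j_t}^{U_t}$ is positive definite, and*
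$$\operatorname{tr}(\Sigma_{UU}\check\Omega)-\log\det(\Sigma_{UU}\check\Omega)-K\le\frac Cn\sum_{t=1}^K\ell(m_t).$$

**Proof.** At step $t$, write $\check\theta,\theta$ for the estimated and true columns, and $\check\omega,\omega$ for their $j_t$-th entries. Since $\check\omega>0$, the update preserves positive definiteness. Since $\langle\check\theta,\theta\rangle=\check\omega$, the step adds to the left side the amount
$$\frac{\|\check\theta\|_\Sigma^2}{\check\omega}-1+\log\frac\omega{\check\omega}=\frac{\|\check\theta-\theta\|_\Sigma^2}{\check\omega}+1-\frac\omega{\check\omega}+\log\frac\omega{\check\omega}\le\frac{\|\check\theta-\theta\|_\Sigma^2}{\check\omega}.$$
For small $c$, Theorem 1(a) gives $|\check\omega-\omega|=|\langle\check\theta-\theta,\theta\rangle|\le\omega/2$. A second use of Theorem 1(a) bounds the increment by $C\ell(m_t)/n$. □

*Complexity analysis.* On the event of Lemma 3, the values $\widehat\Omega^F_{jj}$ of admissible sets differ by a factor of at most $2\kappa$. The search at size $r$ therefore makes $O(rn\log\kappa)$ exchanges, each found among at most $r|U|$ possibilities. The swap version runs in time polynomial in $|U|$, $n$ and $\log\kappa$. The exhaustive version takes exponential time in general.

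### 4.3 Greedy Subgraph Expansion

The subgraphs sought in [1] are small and strongly dependent, so their columns may be dense. We now show that this dependence limits the cost of selecting them.

Call $S$ *$(q,\tau)$-cohesive* if its nodes can be ordered so that every node after the first $q$ has multiple correlation at least $\tau$ with its predecessors. Call it *empirically $(q,\tau)$-cohesive* if the same holds for the sample multiple correlations.

**Algorithm 2. Greedy Expansion with a Correlation Check**

1. Choose any seed $S$ with at most $q$ nodes, and compute $\widehat\Omega^S$.
2. Choose any $j\notin S$, put $U=S\cup\{j\}$, and compute $\widehat\theta_j^U$.
3. If $\widehat R(j,S)\ge\tau$ and any further acceptance rule is met, apply (7) with $v=\widehat\theta_j^U$ and replace $S$ by $U$.
4. Return to step 2, or stop.

*Algorithm explanation.* All choices may depend on the data. The maintained matrix is exactly $\widehat\Omega^S$, so a step costs $O(|S|^2)$ operations once $\widehat\Sigma$ is available. Every visited $S$ is empirically $(q,\tau)$-cohesive. Merging subgraphs, as in [1], preserves this property if $q$ counts all their seed nodes. The check in step 3 is an addition to the procedure of [1].

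**Theorem 2.** *Assume B1 and B2. Fix $1\le q\le k<p$ and $0<\tau\le1$, and put*
$$H=q\log(ep/q)+k\log\min\{\kappa/\tau,\ ep/k\}.$$
*Suppose that $H\le c\tau^2n$. With probability at least $1-(ep)^{-\alpha}$, the following holds for every $S$ with $|S|\le k$ that is $(q,\tau)$-cohesive or empirically $(q,\tau)$-cohesive. For every $j\notin S$ and $U=S\cup\{j\}$,*
$$\|\widehat\theta_j^U-\theta_j^U\|_2\le\|\widehat\Omega^U-\Omega^U\|_{op}\le C\eta\sqrt{H/n}.$$

**Proof.** Put $\rho=\tau/4$. We first count the $(q,\rho)$-cohesive sets of size at most $k$. Suppose that $\kappa<\infty$, and define
$$N(F)=\{l:\|P_Fe_l\|_\Sigma\ge\rho\|e_l\|_\Sigma\}.$$
These sets increase with $F$. Let $v_1,\dots,v_{|F|}$ be a $\Sigma$-orthonormal basis of the vectors supported on $F$. Then
$$\sum_l\|P_Fe_l\|_\Sigma^2=\sum_a\|\Sigma v_a\|_2^2\le\kappa|F|.$$
Since $\|e_l\|_\Sigma\ge1$, we get $|N(F)|\le\kappa|F|/\rho^2$.

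Encode a cohesive set $S$ as follows. Start with $F$ equal to its first $\min\{q,|S|\}$ nodes. Repeatedly take the smallest node in $N(F)\setminus F$ that has not yet been examined. Record whether it belongs to $S$, and add it to $F$ if it does. Stop when no such node remains.

The process ends with $F=S$. Otherwise, the first missing node in the cohesive order would have all its predecessors in $F$. It would lie in $N(F)$, and so would have been examined and added.

All examined nodes lie in $N(S)$, so there are at most $\kappa k/\rho^2$ answers. At most $k$ are positive. The initial set and the positions of the positive answers determine $S$. Hence there are at most $e^{\ell(q)}(e\kappa/\rho^2)^k$ such sets. There are also at most $e^{\ell(k)}$, and this bound covers $\kappa=\infty$. In all cases, the number of pairs $(S,j)$ is at most $e^{CH}$.

Since $k+1\le CH$ and $\log(ep)\le H$, (9) and a union bound show that, with the stated probability,
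$$\epsilon_{S\cup\{j\}}\le C\sqrt{H/n}\le\tau/6\tag{12}$$
for all these pairs.

Now take an empirically $(q,\tau)$-cohesive ordering of at most $k$ nodes. We show by induction that it is a $(q,\rho)$-cohesive ordering. The first $q$ nodes need no condition. Suppose that the claim holds for an initial segment $F$, and let $l$ be the next node. By (12) and Lemma 2(c),
$$\tau\le\widehat R(l,F)\le2R(l,F)+\tau/2,$$
so $R(l,F)\ge\rho$. Thus (12) covers every set in the theorem, and Lemma 2(a) completes the proof. □

For fixed $q$, $\tau$ and finite $\kappa$, the error is $O(\eta\sqrt{(k+\log p)/n})$, and $n\gtrsim k+\log p$ samples suffice. The uniform bound of [2] has $k\log(ep/k)$ in both places. If $k\gtrsim\log p$, our bound is $O(\eta\sqrt{k/n})$. This is smaller than (1) by a factor of order $\sqrt{\log k}$, although the subgraph is now chosen from the data.

## 5 Minimax Lower Bounds

The following bounds apply to arbitrary estimators, which may use the observations of all $p$ variables. The construction for the $\kappa$ term in (b) adapts the equicorrelated examples of [10], [11].

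**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\eta>0$, $\kappa\in[2,\infty]$, and any estimators of the columns $\theta_j^U$. For each statement below, there is a $\Sigma$ satisfying B1 and B2 under which it holds with probability at least $1/2$.*

*(a) If $1\le s\le p$ and $\ell(s)\le n$, some column with $|U|\le s$ has Euclidean error at least $c\eta\sqrt{\ell(s)/n}$.*

*(b) Under the same conditions, some entry with $|U|\le s$ has error at least $c\eta\psi(s)$.*

*(c) Let $q,k,H$ be as in Theorem 2, with $\tau\le1/128$ and $H\le n$. For some $(q,\tau)$-cohesive $S$ with $|S|\le k$ and some $j\notin S$, the new column has Euclidean error at least $c\eta\sqrt{H/n}$.*

**Proof.** We use the following consequence of [18, Theorem 2.5]. Suppose that $M\ge3$ models have pairwise Kullback–Leibler divergences at most a sufficiently small absolute multiple of $\log M$. Suppose also that their parameters are pairwise at least $2\delta$ apart in a pseudometric. Then any estimator has error at least $\delta$ with probability at least $1/2$ under one of the models.

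Our pseudometric is the maximum difference over the subgraphs considered. Each rate is a sum of at most three terms, up to constants, so it suffices to treat the terms separately.

All covariances below have eigenvalues in $[0.81,0.81\kappa]$. Dividing them by $0.81\eta$ gives B1 and B2 and supplies the factor $\eta$. For two such covariances with difference $\Delta$, the symmetrized divergence of $n$ samples is
$$\tfrac n2\operatorname{tr}(\Sigma^{-1}\Delta\,\Sigma'^{-1}\Delta)\le n\|\Delta\|_F^2.\tag{13}$$
Throughout, $c_1$ is a sufficiently small absolute constant.

*The term $\sqrt{\log(ep)/n}$.* Take the $p+1$ matrices $I$ and $I+\nu e_le_l^T$, where $\nu^2=c_1\log(ep)/n$. The one-node subgraphs separate them by at least $\nu/2$, and (13) gives the divergence condition. This proves the first term of (b). It also proves (a) and (b) completely for $s\le5$.

*A common construction.* Reserve $m$ groups of $D\ge4$ nodes, called leaves, that do not include node 1. Consider the sets $T$ with one leaf from each group. Start with $D$ disjoint such sets, and extend them to a maximal family $\mathcal T$ in which distinct members satisfy $|T\setminus T'|\ge m/4$. Each member excludes at most $2^mD^{m/4}\le D^{3m/4}$ sets, so $|\mathcal T|\ge\max\{4,D^{m/4}\}$.

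For $T\in\mathcal T$, put $b=\nu\mathbf 1_T$ with $\nu^2=c_1\log D/n$, and
$$\Sigma_T=(I+be_1^T)(I+be_1^T)^T+\Gamma.$$
In each case below, $\Gamma\succeq0$, $\Gamma e_1=0$ and $\|\Gamma\|_{op}\le1/16+\kappa/8$. Also $m\log D\le Cn$, so $\|b\|_2\le1/10$. The eigenvalues of $\Sigma_T$ then lie between $0.81$ and $1.21+1/16+\kappa/8\le0.81\kappa$.

In each case, either $\Gamma$ does not depend on $T$, or $\Gamma=(e_2/4+b)(e_2/4+b)^T$. Hence $\|\Sigma_T-\Sigma_{T'}\|_F^2\le Cm\nu^2$, and (13) gives the divergence condition. Conditionally on $x_1$, the other variables have mean $bx_1$ and covariance $I+\Gamma$. Therefore, for $1\notin S$,
$$\Omega^{S\cup\{1\}}_{S1}=-(I+\Gamma_{SS})^{-1}b_S.\tag{14}$$
It remains to check the separation.

*Part (a), for $s\ge6$.* Put $m=\lfloor(s-2)/4\rfloor$ and $D=D_0=\lfloor(p-2)/m\rfloor$, and take the leaves outside $\{1,2\}$. Then $D_0\ge4$, $m\asymp s$ and $\log D_0\asymp\log(ep/s)$. Let $\Gamma=0$. By (14) with $S=T$, the columns under $\Sigma_T$ and $\Sigma_{T'}$ differ by at least $\nu\sqrt m/2\ge c\sqrt{\ell(s)/n}$.

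*Part (b), for $s\ge6$.* Keep this $m$. Let $\Gamma=ww^T$, where $w=e_2/4+a$ and $a$ is supported on the leaves. For $U=\{1,2\}\cup T$, Eq. (14) gives
$$\Omega^U_{21}=\frac14\cdot\frac{\sum_{l\in T}a_lb_l}{17/16+\sum_{l\in T}a_l^2}.\tag{15}$$

First take $D=D_0$ and $a=b$. Under $\Sigma_{T'}$, (15) equals $y/(17/4+4y)$, where $y=\nu^2|T\cap T'|\le1/100$. The separation is at least $cm\nu^2\ge c\ell(s)/n$.

Next take $D=\min\{D_0,\lfloor2\kappa\rfloor\}$, and let $a_l=1/(4\sqrt m)$ on every leaf. Then $\|a\|_2^2=D/16\le\kappa/8$, and the denominator of the second fraction in (15) is $9/8$. The separation is at least $c\nu\sqrt m\ge c\sqrt{h(s,\kappa)/n}$. This completes (b).

*Part (c).* Every set with at most $q$ nodes is cohesive, so (a) gives the term $\sqrt{\ell(q)/n}$. This suffices for $k\le4$. For $k\ge5$, put
$$m=\lfloor k/5\rfloor,\qquad D=\min\big\{\lfloor(p-1)/m\rfloor-1,\ \lfloor\kappa/(2^{11}\tau^2)\rfloor\big\}.$$
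Then $D\ge4$ and $m\log D\asymp h(k,\kappa/\tau)$. Besides node 1 and the leaves, there is room for $m$ further nodes, called hubs.

For $1\le r\le m$, let $w_r$ equal $1/8$ at hub $r$ and, if $r<m$, at hub $r+1$. Let it equal $16\tau$ on the leaves of group $r$, and zero elsewhere. Put $\Gamma=\sum_rw_rw_r^T$. The Gram matrix of the $w_r$ is tridiagonal, and its row sums give
$$\|\Gamma\|_{op}\le1/16+256D\tau^2\le1/16+\kappa/8.$$

Let $S$ consist of the hubs and a set $T\in\mathcal T$, so that $|S|=2m\le k$. Under every model in the family, all variances are at most 2. Consecutive hubs have covariance $1/64\ge2\tau$, and a leaf of group $r$ has covariance $2\tau$ with hub $r$. Ordering the hubs first shows that $S$ is $(1,\tau)$-cohesive.

The same row sum bound gives $\|\Gamma_{SS}\|_{op}\le1/16+256\tau^2\le1$. By (14), the columns under $\Sigma_T$ and $\Sigma_{T'}$ differ by at least $\nu\sqrt m/4\ge c\sqrt{h(k,\kappa/\tau)/n}$. □

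A set with at most $s$ nodes has all effective degrees at most $s$. Parts (a) and (b) therefore show that the exhaustive version of Theorem 1 is minimax optimal in $n$, $p$, $s$, $\eta$ and $\kappa$. The swap version is optimal for bounded $\kappa$. Part (c) shows that Theorem 2 is optimal over cohesive subgraphs when $\tau\le1/128$.

## 6 Conclusion and Future Work

We corrected the one-step expansion of a Gaussian graphical model and found its optimal simultaneous error rates over subgraphs. For bounded condition number, the logarithm of the ambient dimension enters additively in the leading entrywise term. It also enters additively in the Euclidean error of subgraphs grown from small seeds with a fixed acceptance threshold. Both facts come from counting only the residuals and subgraphs that the covariance structure allows.

Several questions remain. The swap search loses a factor of order $\kappa^2$ in the degree, and we have not determined how much of this loss is necessary. Our entrywise bound uses the effective degrees of both endpoints. Finally, our results assume independent, identically distributed observations, and an extension to the time-varying graphs of [1] is open.
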